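\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assertion}{Assertion}
\newtheorem*{crof}{The Crofton formula}
\newtheorem*{area}{The area formula}
\newtheorem*{dens}{The density theorem}
\newtheorem*{tuhe}{The theorems of Tutte and Heller}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\Pj}{\mathbb P}
\newcommand{\si}{\sigma}
\newcommand{\Be}{\mathcal B}
\newcommand{\Aa}{\mathcal A}
\newcommand{\Ff}{\mathcal F}
\newcommand{\Ha}{\mathcal H^1}

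\begin{document}

\title{About the rays with convex projection kernel:\\
an extremal characterization of $\ell_p^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a smooth, strictly convex norm on $\R^n$, $n\ge3$. Call a direction
bipolar if the metric projection onto its ray has a convex kernel, or
equivalently, if its shadow boundary is flat. By the Blaschke--Kakutani theorem,
all directions are bipolar only for Euclidean norms. We find the extremal norms
when Euclidean pieces are excluded. Suppose that the norm is nowhere Euclidean.
This holds, in particular, if in no three-dimensional subspace its orthogonality
agrees with that of an inner product on a set of positive measure. We prove that
every rectifiable set of bipolar directions then has length at most
$\binom n2\pi$ in projective space, and that the bound is attained exactly when
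the space is isometric to $\ell_p^n$ with $1<p<\infty$, $p\ne2$. No basis, order
or second derivative is assumed. The bound holds because almost every hyperplane
cuts such a set in a regular matroid.
\end{abstract}

\section{Introduction}

The metric projection $P$ onto a closed convex cone and its complement $I-P$ are
mutually polar retractions. A.~B. N\'emeth and S.~Z. N\'emeth \cite{NN} asked
when the range of $I-P$, which is the kernel of $P$, is convex. For smooth,
strictly convex norms they proved that this happens for all cones exactly when
all meridians of the unit sphere are coherent. In dimension at least three only
Euclidean norms have this property \cite{N2}. This is a form of the theorem of
Blaschke and Kakutani \cite{Bl,Ka}.

The question behind the present paper is how much of this duality can survive in
a space which is not Euclidean, and which spaces keep the most of it. We consider
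it for rays. A direction is called \emph{bipolar} if the projection onto its ray
has a convex kernel. Every closed convex cone generated by such rays has a convex
kernel too. Bipolar directions correspond to flat shadow boundaries of the unit
ball and to $1$-complemented hyperplanes. For $n=3$ they correspond to the
coherent meridians of \cite{NN}.

We prove the following for smooth, strictly convex norms on $\R^n$, $n\ge3$,
which are nowhere Euclidean in the sense of Definition \ref{patch}.
\emph{A rectifiable set of bipolar directions has at most $\binom n2$ points in
almost every hyperplane, and hence has length at most $\binom n2\pi$. This length
is attained if and only if the space is isometric to $\ell_p^n$, where
$1<p<\infty$ and $p\neq2$.} Thus the coordinate axes and the formula of the
$p$-norm are recovered from the size of the set of bipolar directions alone.

The closest earlier results are of two kinds. Those of the first kind
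characterize ellipsoids. Ivanov, Mamaev and Nordskova \cite{IMN} proved that a
connected open set of $1$-complemented subspaces forces the unit ball to be an
ellipsoid or a cylinder in the region which they sweep. Zawalski \cite{Za}
studies the characterization of ellipsoids by the presence, in each tangent
hyperplane, of a given number of point light sources in general position with
flat shadow boundaries. Our sets of directions may be nowhere dense subsets of
curves, and we assume no general position. The results of the second kind
characterize $L_p$-spaces, as do the theorems of Bohnenblust \cite{Bo} and Ando
\cite{An}. They start from a lattice structure. Here no such structure is given,
and most of the work goes into producing it. Only our last step, a functional
equation, is of Bohnenblust's type.

Section 2 fixes the terminology. Section 3 defines bipolar directions and treats
the examples. Section 4 proves a rigidity property of four families of lines, in
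a form valid on sets of positive area. Section 5 derives from it the upper bound,
by means of matroid theory. Section 6 determines the rectifiable sets which meet
almost all hyperplanes equally often. The extremal norms are found in Section 7.

\section{Terminology}

Throughout, $n\ge3$ and $\si$ is a smooth, strictly convex norm on $\R^n$. Norms
are symmetric, and \emph{smooth} means only that the unit ball has one supporting
hyperplane at each boundary point. The \emph{duality map} $J=\nabla(\si^2/2)$ is
a homeomorphism of $\R^n$, with $J(tx)=tJx$ for $t\in\R$ and
$\lng Jx,x\rng=\si(x)^2$. We identify vectors with linear functionals through the
standard inner product. We write $x\parallel y$ if $x$ and $y$ are nonzero and
proportional.

For a closed convex cone $K$, let $P_Kx$ be the point of $K$ nearest to $x$ with
respect to $\si$. The first order condition for a minimum gives (see \cite{FN})
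\begin{equation}\label{ker}
\ker P_K:=\{x:P_Kx=0\}=\{x:\lng Jx,u\rng\le0\text{ for all }u\in K\}.
\end{equation}
A subspace is \emph{$1$-complemented} if it is the range of a contractive linear
projection.

The real projective space $\Pj^d$ carries the angular metric $\rho$, in which
lines have length $\pi$. Its balls are denoted by $B(q,r)$. We use the same
letter for a nonzero vector and its direction. A Borel set is \emph{rectifiable}
if countably many $C^1$ arcs cover it up to a set of Hausdorff measure $\Ha$
zero. The \emph{length} of $E\subseteq\Pj^d$ is
\[
\len E=\sup\{\Ha(R):R\subseteq E\text{ rectifiable}\}.
\]
The supremum is attained, since countable unions of rectifiable sets are
rectifiable. A rectifiable set $R$ has a unit tangent $\tau$ at almost every
point. We need three standard facts about such sets \cite{Fe,Ma}.

\begin{crof}
If $dH$ is the rotation invariant probability measure on hyperplanes, then
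$\Ha(R)=\pi\int\#(R\cap H)\,dH$.
\end{crof}

\begin{area}
If the function $\theta$ is $C^1$ near $R$, then
$\int_R|\partial_\tau\theta|\,d\Ha=\int\#(R\cap\{\theta=c\})\,dc$.
\end{area}

\begin{dens}
Let $\Ha(R)<\infty$. As $r\to0$, the quotient $\Ha(R\cap B(q,r))/2r$ tends to $1$
for $\Ha$-almost every $q\in R$, and to $0$ for $\Ha$-almost every $q\notin R$.
\end{dens}

The \emph{matroid} of a finite set of directions is the family of its linearly
independent subsets. It is \emph{regular} if it is also the matroid of the
columns of a totally unimodular matrix. The directions $u_1,\dots,u_{r+4}$,
$r\ge0$, form a \emph{four-point minor} if $u_5,\dots,u_{r+4}$ are independent
and, modulo their span, $u_1,\dots,u_4$ are pairwise independent and span a space
of dimension two. For the next statement see \cite{He} and
\cite[Sections 6.5, 6.6 and 14.10]{Ox}.

\begin{tuhe}
Let $S$ be a finite set of directions in a real vector space of dimension $n-1$,
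containing no four-point minor. Then the matroid of $S$ is regular and
$\#S\le\binom n2$. If equality holds, then $S$ can be labelled by the edges of
the complete graph on $n$ vertices so that the independent subsets are exactly
the forests.
\end{tuhe}

\section{Bipolar directions: definition and examples}

\begin{definition}
A subspace $V\subseteq\R^n$ is \emph{bipolar} if $\ker P_V$ is convex. A
direction $u$ is \emph{bipolar} if the line $\R u$ is bipolar. The set of bipolar
directions is denoted by $\Be\subseteq\Pj^{n-1}$.
\end{definition}

The following facts are essentially classical.

\begin{assertion}\label{basic}
A subspace $V$ is bipolar if and only if it is the kernel of a contractive linear
projection. In this case $\R^n=V\oplus\ker P_V$, and that projection is $I-P_V$.
For a direction $u$ the following are equivalent:
\begin{enumerate}[(i)]
\item $u\in\Be$;
\item the shadow boundary $\{x:\lng Jx,u\rng=0\}$ is a hyperplane;
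\item the projection onto the ray $\R_+u$ has a convex kernel.
\end{enumerate}
\end{assertion}

\begin{proof}
The cone $\ker P_V=J^{-1}(V^\perp)$ is symmetric, so it is convex only if it is a
subspace. It contains every $x-P_Vx$ and meets $V$ only in $0$. So if it is a
subspace, then it is a complement of $V$ and $I-P_V$ is the linear projection
onto it. This projection is contractive because $0\in V$. Conversely, let $Q$ be
a contractive projection with kernel $V$. Then $\si(Qx)\le\si(x-v)$ for $v\in V$,
and so $P_V=I-Q$. This also proves that (i) and (ii) are equivalent.

The kernel in (iii) is $C=\{x:\lng Jx,u\rng\le0\}$. We have $C\cup(-C)=\R^n$ and
$u\notin C$. Hence, if $C$ is convex, it is a halfspace and $C\cap(-C)$ is a
hyperplane. Conversely, under (ii) the odd function $\lng Jx,u\rng$ has a
constant sign on each side of the hyperplane.
\end{proof}

For $u\in\Be$ define the vector $a(u)$ by $\lng a(u),u\rng=1$ and
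\begin{equation}\label{pair}
\lng Jx,u\rng=0\iff\lng a(u),x\rng=0 .
\end{equation}

\begin{lemma}\label{rank}
The set $\Be$ is closed and $a$ is continuous. If $S\subseteq\Be$, $V=\spa S$ and
$V'=\spa a(S)$, then $V$ is bipolar,
\[
\ker P_V=V'^\perp,\qquad \R^n=V\oplus V'^\perp,\qquad \dim V=\dim V'.
\]
\end{lemma}

\begin{proof}
The relation $J(a^\perp)=u^\perp$ between directions $a$ and $u$ is closed,
because $J$ and $J^{-1}$ are continuous. Compactness gives the first statement.
The rest follows from \eqref{ker}, \eqref{pair} and Assertion \ref{basic}.
\end{proof}

In particular, $u\mapsto a(u)^\perp$ is a bijection of $\Be$ onto the set of
$1$-complemented hyperplanes.

If $V\subseteq W$ are bipolar subspaces, their \emph{difference} is the subspace
$W\ominus V=W\cap\ker P_V$. It is a complement of $V$ in $W$.

\begin{definition}\label{patch}
A three-dimensional subspace $U$ has a \emph{Euclidean patch} if there is an
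inner product $Q$ on $U$ such that $Jx|_U\parallel Q(x,\cdot)$ for all $x$ in a
subset of $U$ of positive volume. The norm $\si$ is \emph{nowhere Euclidean} if
no three-dimensional difference of bipolar subspaces has a Euclidean patch.
\end{definition}

The condition on $x$ says that the sphere of $\si$ in $U$ and the sphere of $Q$
through $x$ have the same tangent plane there. For $n=3$ only $U=\R^3$ has to be
tested. In any dimension it is sufficient that no three-dimensional subspace has
a Euclidean patch.

\begin{lemma}\label{linear}
Let $\dim U=3$ and let $T:U\to U^*$ be an invertible linear map. If
$Jx|_U\parallel Tx$ on a subset of $U$ of positive volume, then $U$ has a
Euclidean patch.
\end{lemma}

\begin{proof}
We may assume that $U=\R^3$ is the whole space. On the given set
$\lng Tx,x\rng\neq0$ and $Jx=c(x)Tx$, where $c(x)=\si(x)^2/\lng Tx,x\rng$. Put
$K=T-T^\top$. On the same set $\nabla\log|c|=Kx/\lng Tx,x\rng$. By Alexandrov's
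theorem \cite[Theorem 13.51]{RW}, $J$ has almost everywhere a symmetric, positive
semidefinite derivative. At density points of our set this derivative must be
\[
h\mapsto c(x)\Big(Th+\frac{\lng Kx,h\rng}{\lng Tx,x\rng}\,Tx\Big).
\]
The skew $3\times3$ matrix $K$ annihilates some $e\ne0$. Symmetry, tested on the
pairs $(h,e)$, gives $\lng Tx,e\rng Kx=0$ on a set of positive volume. Hence
$K=0$. The derivative is then $c(x)T$, so $T$ or $-T$ is positive definite.
\end{proof}

\begin{example}\label{lp}
Let $1<p<\infty$, $p\ne2$. We show that \emph{$\ell_p^n$ is nowhere Euclidean,
and its set $\Be$ is the union of the $\binom n2$ lines joining pairs of
coordinate directions.}

If $u$ has at most two nonzero coordinates, the equation
$\sum u_i\sgn(x_i)|x_i|^{p-1}=0$ defines a hyperplane. So $u\in\Be$. In the other
direction we use \cite[Theorem 2.a.4]{LT}: a $1$-complemented subspace $Y$ of
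$\ell_p^n$ is spanned by disjointly supported vectors $b_k$. In particular it is
isometric to some $\ell_p^m$. If $Y=\ker P_V$, then $V=\bigcap_k(Jb_k)^\perp$.
Thus a bipolar subspace is an $\ell_p$-sum of coordinate axes and of hyperplanes
in disjoint blocks of coordinates. In dimension one this gives the description of
$\Be$. In dimension three at most one summand is not a line, so the subspace
embeds isometrically in $\ell_p^4$.

Let $U=W\ominus V$ have dimension three. It is the kernel of the contractive
projection $I-P_W$ restricted to $\ker P_V\cong\ell_p^m$. So on $U$ we have
$\si^p=\sum_{i=1}^4|f_i|^p$ with linear forms $f_i$. Suppose that $U$ has a
Euclidean patch. By analyticity, $\si(x)^p=Q(x,x)^{p/2}$ on an open set where
$\si$ is analytic, for some inner product $Q$. Choose nonzero $v,w\in U$ with
$f_1(v)=f_2(v)=0$ and $f_3(w)=f_4(w)=0$. Applying $\partial_v\partial_w$ we get
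\[
Q(v,w)Q(x,x)+(p-2)Q(x,v)Q(x,w)=0\quad\text{for all }x\in U.
\]
The first quadratic form has rank $0$ or $3$ and the second has rank $1$ or $2$.
This is a contradiction.
\end{example}

\begin{example}
For $n\ge4$, all directions in the first summand of
$\ell_2^3\oplus_p\ell_p^{n-3}$ are bipolar, so $\len\Be=\infty$. The length is
also infinite for a norm on $\R^3$ which differs from the Euclidean norm only
near two antipodal points of the sphere. Hence it would not be enough in Theorem
\ref{bound} to assume that $\si$ is not Euclidean.
\end{example}

\section{Four families of lines}

A classical fact of web geometry says that a $C^2$ diffeomorphism of plane
domains which keeps four transversal foliations by lines straight is projective
\cite{BB}. We need a version for data which are only continuous and are given
only on a set of positive area. We obtain it by bounding the dimension of a space
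of linear relations, an idea which recalls Bol's bound for the rank of a web.

Let $O\subseteq\R^2$ be an open disc. Let $s_1,\dots,s_4$ be $C^1$ functions on
$O$ whose gradients are pairwise independent at each point and whose level sets
are chords of $O$. The level sets of $s_i$ are called \emph{$i$-leaves}. Let
$\Aa$ be the three-dimensional space of affine functions on $\R^2$. We denote by
$\ell_i(x)\in\Aa$ an equation of the $i$-leaf through $x$.

\begin{proposition}\label{web}
Let $A\subseteq O$ be a compact set of positive area. Let
$\Phi_1,\dots,\Phi_4:A\to\R^N$ be continuous, with $\Phi_i$ constant on each
$i$-leaf. Suppose that
\begin{enumerate}[(a)]
\item for each $x\in A$ the four vectors $\Phi_i(x)$ are pairwise independent and
span a two-dimensional subspace $H_x$;
\item $H_x\ne H_{x'}$ for $x\ne x'$.
\end{enumerate}
Then there are a compact set $G\subseteq A$ of positive area and an injective
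linear map $g:\Aa\to\R^N$ such that $\Phi_i(x)\parallel g\ell_i(x)$ for all
$x\in G$ and all $i$.
\end{proposition}

\begin{proof}
We may assume that $0$ is a density point of $A$ and that $H_0=\R^2\times\{0\}$.
Let $\nu_i(x)\in\R^2$ consist of the first two coordinates of $\Phi_i(x)$. Put
$\bar\nu_i=\nu_i(0)$ and $m_i=\nabla s_i(0)$, and let $v_i$ be a unit vector
orthogonal to $m_i$. Consider the octagon $Z=\sum_i[-v_i,v_i]$. A line parallel
to $v_i$ which meets $Z$ does so in a segment of length at least $2$.

\emph{Step 1. Magnification.} For large integers $j$ put
\[
A_j=Z\cap jA,\qquad s_{ij}(x)=j\big(s_i(x/j)-s_i(0)\big),\qquad
\nu_{ij}(x)=\nu_i(x/j).
\]
Then $\delta_j:=|Z\setminus A_j|+1/j\to0$, $s_{ij}\to\lng m_i,\cdot\rng$ in
$C^1(Z)$, and $\nu_{ij}\to\bar\nu_i$ uniformly. Call a level set of $s_{ij}$ in
$Z$ an \emph{$i$-chord}. Call it \emph{bad} if it is shorter than $1$, or if its
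part outside $A_j$ is longer than $\sqrt{\delta_j}$.

The values of $s_{ij}$ on bad chords form a set of measure $o(1)$. Indeed, values
of the first kind occur only near the ends of the interval $\lng m_i,Z\rng$.
Values of the second kind have measure $O(\sqrt{\delta_j})$ by Fubini's theorem.
Let $G_j$ be the Borel set of points of $A_j$ which lie on no bad chord. By
transversality, the bad chords of one family cut a set of length $o(1)$ from each
chord of another family, uniformly. Therefore $|Z\setminus G_j|\to0$, and
\begin{equation}\label{full}
\begin{gathered}
\text{every chord meeting $G_j$ has length at least $1$,}\\
\text{and its part outside $G_j$ has length $o(1)$, uniformly.}
\end{gathered}
\end{equation}

\emph{Step 2. A bound for dimensions.} Let $e\in\{0,1\}$. Let $\Ff^e_j$ be the
space of bounded Borel maps $w:G_j\to\R^2$ such that, for each $i$, the function
$\lng\nu_{ij},w\rng$ is the restriction of a polynomial of degree at most $e$ on
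each $i$-chord. Let $\Ff^e_\infty$ be the space of those $w\in L^\infty(Z,\R^2)$
which satisfy
\[
\partial_{v_i}^{e+1}\lng\bar\nu_i,w\rng=0,\qquad i=1,\dots,4,
\]
as distributions in the interior of $Z$. We claim that if $\Ff^e_\infty$ has
finite dimension, then
\begin{equation}\label{dim}
\dim\Ff^e_j\le\dim\Ff^e_\infty\quad\text{for all large }j.
\end{equation}

Suppose not. Along a subsequence there are $w_j\in\Ff^e_j$ with $\sup|w_j|=1$
which, extended by zero, are orthogonal to $\Ff^e_\infty$ in $L^2(Z)$. Define
$\varphi_{ij}$ on each $i$-chord meeting $G_j$ as the polynomial extending
$\lng\nu_{ij},w_j\rng$, and as zero on the other $i$-chords. By \eqref{full},
\[
\varphi_{ij}(x)=\alpha_{ij}(s_{ij}(x))+\beta_{ij}(s_{ij}(x))\lng v_i,x\rng
\]
with uniformly bounded Borel functions $\alpha_{ij},\beta_{ij}$ on $\R$. Here
$\beta_{ij}=0$ if $e=0$. Passing to a subsequence, let $w,\alpha_i,\beta_i$ be
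the weak* limits of $w_j,\alpha_{ij},\beta_{ij}$.

We use the following consequence of the change of variables formula. If
$h_j\to h$ weak* in $L^\infty(\R)$, and $t_j$ tends in $C^1[0,1]$ to a
nonconstant affine function $t$, then $h_j\circ t_j\to h\circ t$ weak*. Apply it
on the segments in $Z$ of a fixed direction transversal to $v_i$. Since
$\varphi_{ij}-\lng\bar\nu_i,w_j\rng\to0$ in $L^1(Z)$, we get
\[
\lng\bar\nu_i,w(x)\rng=\alpha_i(\lng m_i,x\rng)+
\beta_i(\lng m_i,x\rng)\lng v_i,x\rng\quad\text{a.e. in }Z.
\]
Thus $w\in\Ff^e_\infty$, and orthogonality gives $w=0$. Hence $\alpha_i=\beta_i=0$
almost everywhere on $\lng m_i,Z\rng$.

Now take any sequence of $1$-chords meeting the sets $G_j$, parametrized affinely
by $[0,1]$. A subsequence converges to a nondegenerate segment in $Z$ parallel to
$v_1$. Along these chords $\varphi_{2j}$ and $\varphi_{3j}$ tend weak* to zero,
by the same consequence. Write $\bar\nu_1=c_2\bar\nu_2+c_3\bar\nu_3$. The bounded
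functions $\varphi_{1j}-c_2\varphi_{2j}-c_3\varphi_{3j}$ tend to zero uniformly
on $G_j$. So by \eqref{full}, $\varphi_{1j}$ also tends weak* to zero along the
chords. Being affine on them, it tends to zero uniformly. As the chords were
arbitrary, $\sup|\varphi_{1j}|\to0$. In the same way $\sup|\varphi_{2j}|\to0$.
Then $\sup|w_j|\to0$, a contradiction which proves \eqref{dim}.

\emph{Step 3. The limit spaces.} Consider the equations
$\lng\bar\nu_i,Mv_i\rng=0$, $i=1,\dots,4$, for a $2\times2$ matrix $M$. Both the
$\bar\nu_i$ and the $v_i$ are pairwise independent. Hence any three of the
equations are independent, and a matrix of rank one satisfies at most two of
them. The derivative of each $w\in\Ff^0_\infty$ solves these equations. So if
they have only the zero solution, then $\dim\Ff^0_\infty=2$.

Otherwise the solutions are the multiples of one invertible $M$. Put $z=M^{-1}w$.
For $w\in\Ff^0_\infty$ the derivative of $z$ is a scalar distribution times the
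identity. Equality of mixed derivatives shows that this scalar is constant, so
$\dim\Ff^0_\infty=3$. For $w\in\Ff^1_\infty$ the binary cubic form
$v\mapsto\det(v,\partial_v^2z)$, whose coefficients are distributions, vanishes
at $v_1,\dots,v_4$. So it vanishes identically:
\[
\partial_1^2z_2=\partial_2^2z_1=0,\qquad
\partial_1^2z_1=2\partial_1\partial_2z_2,\qquad
\partial_2^2z_2=2\partial_1\partial_2z_1 .
\]
Differentiating once more, we see that all third derivatives of $z$ vanish. The
equations leave two of the six second derivatives free. So in this case
$\dim\Ff^1_\infty=8$.

\emph{Step 4. Conclusion.} Fix a large $j$, keep the magnified coordinates and
drop the index $j$ from $G_j$ and $\nu_{ij}$. For $x\in G$ the subspace $H_x$ is
a graph over $\R^2\times\{0\}$. So there are bounded continuous maps
$f_3,\dots,f_N:G\to\R^2$ such that the $r$-th coordinate of $\Phi_i$ is
$\lng\nu_i,f_r\rng$ for all $i$. These maps belong to $\Ff^0_j$, and so do the
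constants. By (b), one of them, say $f$, is not constant. By \eqref{dim} we are
in the second case of Step 3, and $\Ff^0_j$ is spanned by $f$ and the constants.
Therefore
\[
\Phi_i=T\hat\Phi_i\ \text{ on }G,\qquad
\hat\Phi_i=(\nu_i,\lng\nu_i,f\rng)\in\R^3,
\]
with an injective linear map $T:\R^3\to\R^N$.

For affine maps $q:\R^2\to\R$ and $b:\R^2\to\R^2$ we have $qf-b\in\Ff^1_j$,
because $\hat\Phi_i$ is constant on $i$-chords. The pairs $(q,b)$ form a space of
dimension $9$, while $\dim\Ff^1_j\le8$. Hence $qf=b$ on $G$ for some
$(q,b)\ne0$. Define a nonzero linear map $\Lambda:\R^3\to\Aa$ by
$\Lambda(\nu,h)=hq-\lng\nu,b\rng$. For $x\in G$ the function
$\Lambda\hat\Phi_i(x)$ vanishes at all points of $G$ on the $i$-chord through
$x$. By \eqref{full} it is a multiple of $\ell_i(x)$.

By (a), the restriction of $\Lambda$ to $T^{-1}H_x$ cannot have rank one. By (b),
it is zero for at most one $x\in G$. For all other $x\in G$ the range of
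$\Lambda$ contains every affine function vanishing at $x$. So $\Lambda$ is
invertible. Take $g=T\Lambda^{-1}$, undo the magnification, and replace $G$ by a
compact subset of positive area.
\end{proof}

\section{The bipolar directions in a hyperplane}

\begin{theorem}\label{bound}
Let $\si$ be a smooth, strictly convex, nowhere Euclidean norm on $\R^n$,
$n\ge3$, and let $R\subseteq\Be$ be rectifiable. Then for almost every hyperplane
$H$ the set $R\cap H$ has at most $\binom n2$ points, and its matroid is regular.
Consequently,
\[
\len\Be\le\binom n2\pi .
\]
\end{theorem}

\begin{proof}
By the theorems of Tutte and Heller and the Crofton formula, it is enough to show
that $R\cap y^\perp$ contains no four-point minor for almost every $y\in\R^n$.
Suppose the contrary.

\emph{Step 1. Reduction to a plane.} Almost every hyperplane misses a given
$\Ha$-null set. So we may assume that $R$ lies on countably many $C^1$ arcs
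$u(s)$. For each arc apply Sard's theorem to the projection of the
$n$-dimensional $C^1$ manifold $\{(s,y):\lng y,u(s)\rng=0\}$ to $\R^n$. It shows
that almost every $y^\perp$ meets all the arcs transversally. Near a transversal
intersection the equation $\lng y,u(s)\rng=0$ defines a $C^1$ function $s(y)$.
Its gradient is a nonzero multiple of $u(s(y))$, and its level sets are open
pieces of the hyperplanes $u(s)^\perp$. Countably many such functions account for
all transversal intersections.

Hence there are such functions $s_1,\dots,s_{r+4}$ on a ball, and a compact set
$A$ of positive volume in it, with the following property. For $y\in A$ the
corresponding points $u_1(y),\dots,u_{r+4}(y)$ of the arcs lie in $R$ and form a
four-point minor.

Near $A$ the map $(s_5,\dots,s_{r+4})$ is a submersion. By Fubini's theorem one
of its fibres meets $A$ in a set of positive $(n-r)$-dimensional measure. On this
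fibre $u_5,\dots,u_{r+4}$ are fixed elements of $\Be$. Put
\[
V=\spa\{u_5,\dots,u_{r+4}\},\qquad V'=\spa\{a(u_5),\dots,a(u_{r+4})\}.
\]
The fibre is an open subset of $V^\perp$. Let $y_0\ne0$ be a density point of the
part of $A$ in the fibre. The common kernel of $u_1(y_0),\dots,u_4(y_0)$ in
$V^\perp$ has codimension two and contains $y_0$. Let $D$ be a complement of it
in $V^\perp$. By Fubini's theorem again, some translate $\Pi\subseteq V^\perp$ of
$D$ meets $A$ in a set of positive area, as close to $y_0$ as we wish. Then
$0\notin\Pi$, and on a small disc of $\Pi$ the functions $s_1,\dots,s_4$ are as
in Section 4. Replace $A$ by a compact subset of positive area in this disc. Put
$Y=\spa\Pi$ and identify $\Aa$ with $Y^*$. We can take $\ell_i(y)=u_i(y)|_Y$.

\emph{Step 2. Linearization.} For $y\in A$ and $i=1,\dots,4$ put
\[
\Phi_i(y)=u_i(y)+V\in\R^n/V,\qquad \Psi_i(y)=a(u_i(y))+V'\in\R^n/V'.
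\]
The $\Phi_i$ satisfy (a) of Proposition \ref{web} by the definition of a
four-point minor. They satisfy (b), since the restriction of $H_y$ to $\Pi$
consists of the affine functions vanishing at $y$. Both conditions concern only
dimensions of spans. So by Lemma \ref{rank} they hold for the $\Psi_i$ too. Two
successive applications of Proposition \ref{web} give a set $G\subseteq A$ of
positive area and injective linear maps $g:\Aa\to\R^n/V$ and $g':\Aa\to\R^n/V'$
with
\[
\Phi_i(y)\parallel g\ell_i(y),\qquad \Psi_i(y)\parallel g'\ell_i(y)
\qquad(y\in G).
\]

\emph{Step 3. The patch.} Let $S\subseteq\Be$ consist of all $u_i(y)$ with
$y\in G$ and $1\le i\le r+4$. Put $W=\spa S$ and $W'=\spa a(S)$. By (b), $W/V$
and $W'/V'$ have dimension at least three, so they are the ranges of $g$ and
$g'$. By Lemma \ref{rank}, $V$ and $W$ are bipolar. Their difference
$U=W\cap V'^\perp$ is a complement of $V$ in $W$, so $g$ lifts to an isomorphism
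$\tilde g:\Aa\to U$. Since $W\cap W'^\perp=\{0\}$, the spaces $U$ and $W'/V'$ are
dual to each other. Hence there are isomorphisms $\xi:Y\to U$ and $\eta:Y\to U^*$
such that
\[
\lng g'\ell,\xi y\rng=\ell(y)=\lng\eta y,\tilde g\ell\rng
\qquad(\ell\in\Aa,\ y\in Y).
\]

Let $y\in G$ and $x=\xi y$. Then $x$ is orthogonal to $a(u_i(y))$ for all
$i\le r+4$. By \eqref{pair}, $Jx$ annihilates $V$ and all $u_i(y)$. So it
annihilates the independent vectors $\tilde g\ell_1(y)$ and $\tilde g\ell_2(y)$,
as does $\eta y$. Therefore $Jx|_U\parallel\eta\xi^{-1}x$. By homogeneity this
holds on the cone over $\xi G$, which has positive volume in $U$. By Lemma
\ref{linear}, $U$ has a Euclidean patch, contrary to the hypothesis.
\end{proof}

\section{Sets meeting almost all hyperplanes equally often}

In the case of equality in Theorem \ref{bound}, a rectifiable set meets almost
every hyperplane in the same number of points. We show that such a set consists
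of whole lines. The first tool compares two pencils near their common line.

\begin{lemma}\label{pencils}
Let $\lambda,\lambda_1,\lambda_2$ be independent linear forms on $\R^3$. Put
$\theta_i=|\lambda/\lambda_i|$, and let $q_i\in\Pj^2$ be the point
$\lambda=\lambda_i=0$. Let $S\subseteq\Pj^2$ be a rectifiable set of finite
length whose closure contains neither $q_1$ nor $q_2$. If
\[
\#(S\cap\{\theta_1=c\})\ge k_1,\qquad \#(S\cap\{\theta_2=c\})\le k_2
\]
for almost all small $c>0$, then $k_1\le k_2$.
\end{lemma}

\begin{proof}
If $c_0$ is small, then $\lambda_1\lambda_2\ne0$ on the compact set
$\overline S\cap\{|\lambda|\le c_0|\lambda_1|\}$. On this set the function
$\log|\lambda_2/\lambda_1|$ and its gradient are bounded by a constant $C$. Off
the line $\lambda=0$ this function is $\log\theta_1-\log\theta_2$. Decrease $c_0$
so that the hypotheses hold for almost all $c\le e^Cc_0$. For $0<\delta<c_0$ the
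area formula gives
\begin{align*}
k_1\log\frac{c_0}\delta
&\le\int_{S\cap\{\delta\le\theta_1\le c_0\}}|\partial_\tau\log\theta_1|\,d\Ha\\
&\le C\Ha(S)+\int_{S\cap\{e^{-C}\delta\le\theta_2\le e^Cc_0\}}
|\partial_\tau\log\theta_2|\,d\Ha\\
&\le C\Ha(S)+k_2\Big(\log\frac{c_0}\delta+2C\Big).
\end{align*}
Let $\delta\to0$.
\end{proof}

\begin{proposition}\label{lines}
Let $d\ge2$ and $1\le k<\infty$. If a rectifiable set $R\subseteq\Pj^d$ meets
almost every hyperplane in exactly $k$ points, then up to an $\Ha$-null set it is
a union of $k$ lines.
\end{proposition}

\begin{proof}
Let $\mu$ be the restriction of $\Ha$ to $R$. Its mass is $k\pi$. Suppose first
that $d=2$. The letters $c,C$ denote positive constants depending only on $k$.
The Crofton formula gives $\mu(B(q,r))\le Cr$.

Say that a point $q$ has \emph{order} $m$ if almost every line through $q$ meets
$R\setminus\{q\}$ in exactly $m$ points. Orders do not change when $R$ is changed
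by a null set. By Fubini's theorem, almost every point of the plane has order
$k$. Moreover, $\mu$-almost every point has order $k-1$. Indeed, consider the
pairs formed by a point of a $C^1$ arc and a line through it. The map sending
such a pair to its line is a local diffeomorphism wherever the line is not
tangent. So the preimage of a null set of lines is null.

Represent points by unit vectors, and for a Borel set $B$ put
\[
w(q,p)=\frac{|\det(q,p,\tau(p))|}{\sin^2\rho(q,p)},\qquad
v_B(q)=\int_Bw(q,p)\,d\mu(p).
\]
This is a spherical form of the cyclic variation of potential theory \cite{Kr}.
The function $w(q,\cdot)$ is the absolute tangential derivative of the polar
angle about $q$. By the area formula, $v_{\Pj^2}(q)=m\pi$ if $q$ has order $m$.
We have $w\le C/\rho$ and $|\nabla_qw|\le C/\rho^2$. Summing over dyadic annuli,
we obtain for $B=B(q,r)$ and its complement $B^c$
\begin{equation}\label{far}
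|v_{B^c}(q')-v_{B^c}(q)|\le C\rho(q,q')/r\qquad\text{if }\rho(q,q')\le r/2 .
\end{equation}

\emph{Step 1. The set may be taken closed.} Let $q$ have order $k-1$, and let
$B=B(q,r)$ with $r\le1$. If $\varepsilon$ is a small constant, then \eqref{far}
gives $v_B(q')\ge\pi-C\varepsilon\ge1$ for almost all $q'\in B(q,\varepsilon r)$.
The mean of $v_B$ over this disc is at most $C\mu(B)/(\varepsilon r)$. So
$\mu(B(q,r))\ge cr$, and such a bound extends to all $q\in\supp\mu$. By the
density theorem, $\Ha(\supp\mu\setminus R)=0$. From now on let $R=\supp\mu$.

Every point $q\notin R$ now has order $k$. To see this, consider the image of the
measure $w(q,\cdot)\mu$ under the polar angle about $q$. Its density is the
number of points of $R$ on the lines through $q$. This image depends weakly
continuously on $q\notin R$, and its density is $k$ for almost all $q$.

In Steps 2--4 we fix a point $q\in R$ of order $k-1$ at which $R$ has density
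$1$. These conditions hold for $\mu$-almost every $q$.

\emph{Step 2. Paths near $q$.} Put $\varepsilon=1/20$ and choose $B=B(q,r)$ with
$v_B(q)<\varepsilon$. By \eqref{far}, $|v_{B^c}-(k-1)\pi|<2\varepsilon$ on a
small disc $O$ about $q$. Hence $v_B\ge\pi-2\varepsilon$ on $O\setminus R$. Also
$v_B\le2\varepsilon$ at $\mu$-almost all points of $O$, and by Fatou's lemma on
the whole of $R\cap O$.

Let $p_1,p_2\in R\cap O$ be at distance $\delta>0$, and let $p_0$ be their
midpoint. Suppose that $\rho(p_0,R)\ge\delta/4$. For $p\in R$ we then have
$\rho(p_i,p)\le3\rho(p_0,p)$, and so $\sin\rho(p_i,p)\le3\sin\rho(p_0,p)$. Since
$p_0=(p_1+p_2)/|p_1+p_2|$ with $|p_1+p_2|\ge1$, it follows that
\[
w(p_0,p)\le9\big(w(p_1,p)+w(p_2,p)\big).
\]
Integration over $B$ gives $\pi-2\varepsilon\le36\varepsilon$, which is false.
Thus some point of $R$ lies within $3\delta/4$ of both $p_1$ and $p_2$. We repeat
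this bisection and use that $R$ is closed. We obtain a smaller disc $O'$ about
$q$ with the following property. Any two points of $R\cap O'$ at distance
$\delta$ are joined by a path in $R$ which stays within $4\delta$ of the first.

\emph{Step 3. Near $q$ the set lies on a line.} We first show that $R$ has no
strict local supporting line at a point $p\in R\cap O'$. Suppose it has. Then
there are affine coordinates $(t,y)$ with origin $p$ such that, for the closed
unit disc $\Delta$,
\[
(R\cap\Delta)\setminus\{p\}\subseteq\{y<0\}.
\]
The points $q_1=(-\frac12,0)$ and $q_2=(\frac12,0)$ are not in $R$, so they have
order $k$. Let $s>0$ be small. The line $y=s(t+\frac12)$ misses $R\cap\Delta$.
Indeed, it lies in $\{y>0\}$ for $t\ge-\frac14$, and the rest of its chord is
close to a compact segment disjoint from $R$. On the other hand, the line
$y=s(t-\frac12)$ meets $R\cap\Delta$. Indeed, $p$ is not isolated in $R$, so by
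Step 2 a path in $R\cap\Delta$ joins $p$ to a fixed point with $y<0$. The line
separates the ends of this path.

Regard the slopes $y/(t+\frac12)$ and $y/(t-\frac12)$ as quotients of linear
forms on $\R^3$. Outside $\Delta$ and near the projective line $y=0$ they have
the same sign. Let $S$ be the part of $R\setminus\Delta$ where the first slope is
positive. Lemma \ref{pencils} applies with $k_1=k$ and $k_2=k-1$, which is
absurd.

By the area formula,
\[
\int_0^r\#(R\cap\partial B(q,s))\,ds\le\mu(B(q,r))=(2+o(1))r .
\]
So there is a closed disc $\Delta'\subseteq O'$ about $q$ whose boundary contains
at most two points of $R$. We have just shown that every exposed point of the
convex hull of $R\cap\Delta'$ lies on this boundary. A compact convex set is the
closed convex hull of its exposed points. Hence $R\cap\Delta'$ lies on a line $L$
through $q$.

\emph{Step 4. The whole line lies in the set.} Suppose that
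$q_1\in L\setminus R$. Apply Lemma \ref{pencils} with $q_2=q$, $L=\{\lambda=0\}$
and $S=R\setminus L$. Each level set $\{\theta_i=s\}$, $s>0$, consists of two
lines through $q_i$. The orders of $q_1$ and $q_2$ are $k$ and $k-1$, so we get
$2k\le2(k-1)$. This contradiction shows that $L\subseteq R$. Thus $\mu$-almost
every point lies on a line contained in $R$. As the mass of $\mu$ is $k\pi$,
there are exactly $k$ such lines.

\emph{Step 5. Higher dimensions.} We use induction on $d\ge3$. By Fubini's
theorem, almost every point $o\in\Pj^d$ has the following two properties. Almost
every hyperplane through $o$ meets $R$ in $k$ points. For $\mu$-almost every $p$,
the line $op$ is not tangent to $R$ at $p$ and contains no other point of $R$.
For the second property note that the cone over $R$ with vertex $p$ has dimension
at most two.

After a null set is removed, the projection of $R$ from $o$ satisfies the
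hypothesis in $\Pj^{d-1}$. By the area formula, null subsets of the image have
null preimages. So, up to a null set, $R$ lies in $k$ planes through $o$.
Repeating this with a centre outside these planes, we see that $\mu$ is carried
by finitely many lines, each of positive measure. A third generic centre projects
them to distinct lines, so there are $k$ of them. Since the mass is $k\pi$, each
of them belongs to $R$ up to a null set.
\end{proof}

\section{The extremal norms}

\begin{lemma}\label{module}
Let $D$ be a two-dimensional subspace all of whose directions are bipolar, and
let $Z=\ker P_D$.
\begin{enumerate}[(i)]
\item If $x,x'\notin Z$ are proportional modulo $Z$, then
$Jx|_D\parallel Jx'|_D$.
\item The linear map equal to $-I$ on $D$ and to $I$ on $Z$ is an isometry.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{rank}, $\R^n=D\oplus Z$. Both restrictions in (i) are nonzero.
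Choose $u\in D\setminus\{0\}$ with $\lng Jx,u\rng=0$. The hyperplane $a(u)^\perp$
contains $Z$ and $x$, and therefore $x'$. So $\lng Jx',u\rng=0$, which proves
(i). Let $z\in Z$. By (i), the function $x\mapsto\si(x+z)$ has zero derivative
along each of the closed $C^1$ curves $\{x\in D:\si(x)=c\}$. Hence
$\si(-x+z)=\si(x+z)$ for $x\in D$.
\end{proof}

\begin{theorem}\label{main}
Let $\si$ be a smooth, strictly convex norm on $\R^n$, $n\ge3$. The following
conditions are equivalent:
\begin{enumerate}[(i)]
\item $\si$ is nowhere Euclidean and $\len\Be\ge\binom n2\pi$;
\item the projective lines contained in $\Be$ are exactly the lines joining pairs
of vectors of some basis of $\R^n$;
\item $(\R^n,\si)$ is linearly isometric to $\ell_p^n$ for some $1<p<\infty$,
$p\ne2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication (iii)$\implies$(i) is Example \ref{lp}.

(i)$\implies$(ii). By Theorem \ref{bound} and the Crofton formula, some
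rectifiable $R\subseteq\Be$ meets almost every hyperplane in exactly $\binom n2$
points. By Proposition \ref{lines} and the closedness of $\Be$, the set $\Be$
contains $\binom n2$ lines. By Theorem \ref{bound} it contains no others.

The linear dependences among the points in which a hyperplane cuts these lines
are the same for all hyperplanes outside a proper algebraic set. By Theorem
\ref{bound} and the theorems of Tutte and Heller, the lines can be labelled
$L_{ij}=L_{ji}$, with $i\ne j$ in $\{1,\dots,n\}$, so that these dependences are
those of the complete graph.

Let $i,j,k$ be distinct. The line joining generic points of $L_{ij}$ and $L_{ik}$
meets $L_{jk}$ in a third point. If $L_{ij}$ and $L_{ik}$ were skew, different
joining lines would give different third points. This is impossible, since the
joining lines depend on two parameters. So $L_{ij}$ and $L_{ik}$ span a plane. A
generic line of this plane meets $L_{jk}$, so $L_{jk}$ lies in it too.

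For fixed $i$ the $n-1$ lines $L_{ij}$ thus meet pairwise. If $n\ge4$ they are
not coplanar, because their generic section consists of $n-1$ independent points.
So for every $n\ge3$ they pass through a common point $e_i$. If $e_i=e_j\ne e_k$,
then $L_{ik}=L_{jk}$, which is false. Hence the points $e_i$ are all distinct or
all equal. If they are distinct, then $L_{ij}$ joins $e_i$ and $e_j$. The generic
section of the lines has rank $n-1$, so the $e_i$ span $\R^n$, and (ii) holds.

It remains to exclude the case when all $e_i$ are equal to one point $u_0$. The
lines $L_{12},L_{13},L_{23}$ then span a bipolar subspace $U$ of dimension three.
Choose a basis $u_0,u_1,u_2$ of $U$ such that these lines join $u_0$ to $u_1$,
$u_2$ and $u_1+u_2$. By Lemma \ref{rank}, their images under $a$ span three
distinct coplanar lines through $a_0=a(u_0)$. So we may write these as the lines
joining $a_0$ to $a_1$, $a_2$ and $a_1+a_2$. By the same lemma, $a_0,a_1,a_2$
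restrict to a basis of $U^*$. On the plane $\{x\in U:\lng a_0,x\rng=1\}$ put
\[
x_k=\lng a_k,x\rng,\qquad y_k=\frac{\lng Jx,u_k\rng}{\lng Jx,u_0\rng}
\qquad(k=1,2).
\]
The denominator is nonzero by \eqref{pair}. By Lemma \ref{module}(i), $y_1$
depends only on $x_1$, $y_2$ only on $x_2$, and $y_1+y_2$ only on $x_1+x_2$. This
is Pexider's equation, whose continuous solutions are $y_k=cx_k+c_k$. Here
$c\ne0$ by strict convexity. By Lemma \ref{linear}, $U=U\ominus\{0\}$ has a
Euclidean patch, contrary to (i).

(ii)$\implies$(iii). Let $e_1,\dots,e_n$ be the basis, let $x_i$ be the
coordinates with respect to it, and put $J_i(x)=\lng Jx,e_i\rng$. For
$D=\spa\{e_i,e_j\}$ consider the isometry of Lemma \ref{module}(ii). It preserves
$\Be$, so it permutes the lines in $\Be$, and hence the directions
$e_1,\dots,e_n$. It is the identity modulo $D$, so it fixes $e_k$ for $k\ne i,j$.
Thus
\[
\ker P_D=\{x:x_i=x_j=0\}.
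\]
Since $n\ge3$, varying $j$ shows that $a(e_i)^\perp=\{x_i=0\}$. As $J_i(e_i)>0$,
the function $J_i(x)$ has the sign of $x_i$.

By Lemma \ref{module}(i), there are continuous functions $\psi_{ij}$ on
$\R\setminus\{0\}$ such that $J_i(x)/J_j(x)=\psi_{ij}(x_i/x_j)$ whenever
$x_ix_j\ne0$. For distinct $i,j,k$ they satisfy
\[
\psi_{ij}(s)\psi_{jk}(t)=\psi_{ik}(st).
\]
Putting $s=1$ or $t=1$, we see that $\chi=\psi_{ij}/\psi_{ij}(1)$ does not depend
on the indices. It is continuous, multiplicative and preserves signs. So
$\chi(t)=\sgn(t)|t|^{p-1}$ for some real $p$. Since $J_i$ is continuous and
vanishes for $x_i=0$, we have $p>1$.

Put $c_i=J_i(e_1+\dots+e_n)>0$ and $N(x)=(\sum c_i|x_i|^p)^{1/p}$. We have shown
that the gradients of $\si$ and $N$ are proportional on a dense set. By Euler's
identity and continuity, $\nabla\log\si=\nabla\log N$ on $\R^n\setminus\{0\}$. So
$\si$ is a constant multiple of $N$. Finally $p\ne2$, since otherwise every line
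would lie in $\Be$.
\end{proof}

\begin{remark}
Theorems \ref{bound} and \ref{main} give no bound for a purely unrectifiable part
of $\Be$. This restriction disappears for norms definable in an o-minimal
expansion of the real field \cite{DM}. These include the semialgebraic norms, the
norms which are real analytic outside the origin, and the norms obtained from
these by finitely many algebraic operations and real powers.
\end{remark}

\begin{corollary}
Let $\si$ be a definable, smooth, strictly convex, nowhere Euclidean norm on
$\R^n$, $n\ge3$. Then almost every point lies on at most $\binom n2$ hyperplanes
which are $1$-complemented. Equality holds almost everywhere if and only if the
space is linearly isometric to $\ell_p^n$ for some $1<p<\infty$, $p\ne2$.

A definable, smooth, strictly convex norm is nowhere Euclidean whenever no
section of its unit sphere by a three-dimensional subspace contains an open piece
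of an ellipsoid centred at the origin.
\end{corollary}

\begin{proof}
The set $\Be$ is definable, so it is a finite union of $C^1$ cells. By Theorem
\ref{bound} no cell has dimension two or more. Thus $\Be$ is rectifiable. By
\eqref{pair}, the number of $1$-complemented hyperplanes through $x\ne0$ is
$\#(\Be\cap(Jx)^\perp)$. A definable set is null exactly when it has empty
interior, and the definable homeomorphism $J$ preserves this property. The first
two statements now follow from Theorems \ref{bound} and \ref{main} and the
Crofton formula.

For the last statement, the set of those $x\in U$ for which
$Jx|_U\parallel Q(x,\cdot)$ is definable. If it has positive volume, it contains
a ball. On this ball $\si(x)^2/Q(x,x)$ has zero gradient, so it is constant.
\end{proof}

\end{document}
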